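# The optimal number of matrix passes for the inexact solution of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatpour, Hezari and Salkuyeh solve the complex symmetric system $(W+iT)z=b$, with $W$ positive definite, by an outer GSOR iteration with inner conjugate gradient (CG) solves. We determine the least possible cost of this problem, up to absolute constants, when the eigenvalues of $W$ and of $W^{-1}T$ lie in two arbitrary given compact sets. Cost is the number of passes (block products with $W$ and $T$) in exact arithmetic, in the worst case over all dimensions and multiplicities. The answer is the number of outer steps needed with exact solves, multiplied by the number of CG steps needed for an explicit tolerance. This tolerance involves a Chebyshev constant of the second set. The lower bound holds for all adaptive randomized algorithms, and a deterministic block iteration attains it. If the only information on $W^{-1}T$ is a bound $\rho\ge1$ on its spectral radius, inexact GSOR with a fixed polynomial inner solver is optimal up to a constant, even when single products are counted.

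**Keywords:** complex symmetric systems, inner–outer iteration, GSOR method, matrix–vector complexity, logarithmic capacity.

**AMS Subject Classification:** 65F10, 65Y20, 41A10.

## 1 Introduction

We study the linear system

$$(W+iT)z=b,\qquad z=x+iy,\qquad b=f+ig, \tag{1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric and $W$ is positive definite. Many methods reduce (1) to a sequence of real positive definite systems. Examples are the real-valued method of Axelsson and Kucherov [1], the MHSS method [2], and the GSOR method with its preconditioned form [17, 13]. For large problems the real systems are themselves solved iteratively, as in the following method of Edalatpour, Hezari and Salkuyeh [9].

**The IGSOR iteration method.** *Given $(x_0;y_0)$ and $\beta>0$, compute*

$$\begin{cases}x_{k+1}=x_k+\beta B(f-Wx_k+Ty_k),\\ y_{k+1}=y_k+\beta B(g-Tx_{k+1}-Wy_k),\end{cases} \tag{2}$$

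*where $B(r)$ is an approximation to $W^{-1}r$ produced by an inner solver.*

The outer iteration is governed by the spectrum of $S=W^{-1}T$, and the inner one by the spectrum of $W$. The two iteration counts multiply. It is natural to ask whether this is a defect of nesting, which could be removed by a shift as in [9], by recycling, or by an entirely different algorithm. A related question is how accurate the inner solves really have to be.

Inner tolerances have been analyzed for particular outer methods by Golub and Overton [11], Giladi, Golub and Keller [10], and Simoncini and Szyld [20]. Lower bounds for all deterministic linear solvers go back to Nemirovsky and Yudin [14]. For randomized algorithms, Dereziński, Epperly and Meyer [8], building on [6], obtained sharp bounds in terms of the condition number, and Shamir [18] gave a short proof. Chen et al. [4] treated products with a normal matrix whose eigenvalues lie in an arbitrary set. These lower bounds concern one matrix and one spectral set. Here there are two matrices, which need not commute, and two sets.

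**The problem.** Suppose that the eigenvalues of $W$ and $S$ lie in two given compact sets, the second with at least two points. Let $[c-\rho,c+\rho]$ be the convex hull of the second set. Replacing $T$ by $(T-cW)/\rho$ and rescaling $b$ turns (1) into

$$(T-\zeta W)z=b,\qquad \operatorname{spec}(W)\subset\Sigma,\qquad \operatorname{spec}(W^{-1}T)\subset\Omega, \tag{3}$$

where $\zeta=(i-c)/\rho$ and $\{-1,1\}\subset\Omega\subset[-1,1]$. We allow every $\zeta\in\mathbb C\setminus\Omega$. Real values of $\zeta$ give definite or indefinite symmetric systems whose preconditioner $W$ must be inverted iteratively.

In one *pass*, an algorithm chooses at most $\nu$ real vectors and receives their products with $W$ and $T$. The block size $\nu$ may be arbitrarily large, but it may not depend on $n$. Passes are called matrix-loads in [5]. The algorithm knows $b,\Sigma,\Omega,\zeta$, may be adaptive and randomized, and pays nothing for other operations.

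Let $Q$ be the least positive integer such that some algorithm with $Q$ passes returns, for every problem (3) of every dimension, a vector $\hat z$ satisfying

$$\|\hat z-z\|_W\le\varepsilon\|z\|_W \tag{4}$$

with probability at least $1/2$. Here $\|v\|_W^2=v^*Wv$.

**The main result.** Write $\|p\|_Y=\max_Y|p|$. The inner problem is described by

$$\eta_j=\min\{\|q\|_\Sigma:\deg q\le j,\ q(0)=1\},\qquad N(t)=\min\{j:\eta_j\le t\}.$$

The polynomial $q$ can be taken real. The number $N(t)$ is the worst-case CG iteration count for relative error $t$ in the $W$-norm [12]. Taking powers gives $N(t^k)\le kN(t)$ for positive integers $k$.

The outer problem is described by

$$d=\min\{\deg R: R(\zeta)=1,\ \|R\|_\Omega\le\varepsilon\},\qquad \Delta=\max_{s\in\Omega}|s-\zeta|,\qquad \kappa=\frac{\Delta}{\min_{s\in\Omega}|s-\zeta|}.$$

Thus $d$ is the optimal number of outer Krylov steps when systems with $W$ are solved exactly. Note that $\Delta\ge1$.

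Finally, let $\tau_j(Y)$ be the least value of $\|\chi\|_Y$ over monic polynomials $\chi$ of degree $j$, and put $\tau=\tau_{d-1}(\Omega)$. The set $\Omega$ has at least $d$ points, so $\tau>0$.

**Theorem 1.** *Let $\Sigma\subset(0,\infty)$ be nonempty and compact, let $\Omega$ be compact with $\{-1,1\}\subset\Omega\subset[-1,1]$, let $\zeta\in\mathbb C\setminus\Omega$, and let $0<\varepsilon\le1/4$. Define*

$$\delta=\frac12\Big(\frac{\varepsilon\tau}{\kappa}\Big)^{1/d}. \tag{5}$$

*Then*

$$\frac1{1512}\,d\,N(\delta)\ \le\ Q\ \le\ 20\,d\,N(\delta).$$

So the inner and outer counts multiply for every algorithm, and $\delta$ is the inner tolerance that has to be paid for. No regularity of either set is needed. The constants have not been optimized.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 establishes the optimality of IGSOR. Section 5 relates $\delta$ to logarithmic capacity and gives examples, and Section 6 concludes. Throughout, $\asymp$ means equality up to absolute constant factors.

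## 2 A simultaneous inexact method

We first record some elementary properties of the numbers $\tau_j$.

**Lemma 1.** *Let $Y\subset[-1,1]$ be nonempty and compact, and write $\tau_j=\tau_j(Y)$.*

*(a) The value $\tau_j$ is attained by a polynomial with all zeros in $[-1,1]$. Moreover, $1=\tau_0\ge\tau_1\ge\cdots$ and $\tau_{j+k}\le\tau_j\tau_k$.*

*(b) If $p(s)=\sum a_ks^k$ has degree at most $j$, then $\tau_j\sum|a_k|\le3^j\|p\|_Y$.*

*Proof.* Moving a zero to the nearest point of $[-1,1]$ does not increase its distance to any point of $Y$. The inequalities in (a) follow by multiplying a minimizer by $s$ or by another minimizer.

For (b), write $p=a\prod(s-s_k)\prod(1-s/s_k)$, where the first product contains the $j_1$ zeros of modulus at most 2 and the second contains the other $j_2$ zeros. Then $\|p\|_Y\ge|a|2^{-j_2}\tau_j$ and $\sum|a_k|\le|a|3^{j_1}(3/2)^{j_2}$. □

In particular, $\delta<1/2$. Choose a polynomial $R=1-(s-\zeta)p$ of degree $d$ with $\|R\|_\Omega\le\varepsilon$, and write $p(s)=\sum_{j=1}^da_js^{j-1}$. Choose a real polynomial $q$ of degree at most $5N(\delta)$ with $q(0)=1$ and $\|q\|_\Sigma\le\delta^5$. Then $B=(I-q(W))W^{-1}$ is a polynomial in $W$.

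The vectors $v_j=S^{j-1}W^{-1}b$ solve a block bidiagonal system. We apply a two-stage block Jacobi iteration to it, so that all inner solves advance together. The purpose is the same as in Sherstov's robust polynomials [19]: to obtain high overall accuracy without paying for it separately in each factor.

**The simultaneous inexact iteration method.** *Set $v_1^0=\dots=v_d^0=0$. For $t=0,\dots,2d-1$, compute*

$$v_j^{t+1}=v_j^t+B\big(Tv_{j-1}^t-Wv_j^t\big),\qquad j=1,\dots,d,$$

*where $Tv_0^t$ stands for $b$. Return $\hat z=\sum_ja_jv_j^{2d}$.*

**Theorem 2.** *Under the assumptions of Theorem 1, this method followed by one step of iterative refinement satisfies (4). It uses at most $20\,dN(\delta)$ passes with block size $2d$.*

*Proof.* The matrix $S$ is self-adjoint in the $W$-inner product, and $\|S\|_W\le1$. The errors $e_j^t=v_j^t-v_j$ satisfy

$$e_j^{t+1}=q(W)e_j^t+(I-q(W))Se_{j-1}^t,\qquad e_0^t=0.$$

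The two coefficient matrices have $W$-norms at most $\delta^5$ and 2. Since $v_1=(S-\zeta I)z$, we have $\|e_j^0\|_W\le\|v_1\|_W\le\Delta\|z\|_W$. Hence

$$\|e_j^{2d}\|_W\le\sum_{k<d}\binom{2d}{k}2^k\delta^{5(2d-k)}\Delta\|z\|_W\le(9\delta^5)^d\Delta\|z\|_W .$$

Also $\|p\|_\Omega\le2\kappa/\Delta$, so Lemma 1 gives $\sum|a_j|\le3^d\kappa/(\Delta\tau)$. Using $z-\sum a_jv_j=R(S)z$ and $27\delta^5\le2\delta$, we obtain

$$\|\hat z-z\|_W\le\big(\varepsilon+(2\delta)^d\kappa/\tau\big)\|z\|_W=2\varepsilon\|z\|_W .$$

Applying the method again to the residual gives relative error at most $4\varepsilon^2\le\varepsilon$.

Each of the $4d$ sweeps takes at most $5N(\delta)$ passes. The first pass of each run multiplies zero vectors and can be omitted, which pays for computing the residual. □

## 3 The lower bound

Fix an algorithm that achieves (4) with $Q$ passes, and put $K=Q+1$. The proof has three ingredients. First, the algorithm yields a polynomial in the moments of a measure on $\Sigma$. Second, there is a family of such measures whose low moments all vanish at one small imaginary value of the parameter. Third, analytic continuation to that value produces an outer polynomial, whose degree we compare with $d$.

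We use two classical facts.

**(F1)** A linear functional on a finite-dimensional space of real or complex continuous functions on a compact set is represented by a finitely supported measure, real in the real case, whose total variation equals the norm of the functional [16].

**(F2)** If an entire function $F$ has exponential type at most $a$ and $|F|\le\varepsilon$ on $\mathbb R$, then $|F(i)|\le\varepsilon e^a$ [3, Theorem 6.2.4].

Let $\mathcal K_t$ be the complex span of all vectors obtained by applying at most $t$ factors $W$ or $T$, in any order, to $b$. The next lemma adapts the random rotation argument of [6, 8], in the form of [18, Lemma 4], to two matrices and to blocks.

**Lemma 2.** *For every problem (3) with real $b\neq0$, some $\hat z\in\mathcal K_Q$ satisfies (4).*

*Proof.* We may assume $\nu\ge2$. Identify $\mathbb R^{nM}$ with the $n\times M$ matrices, on which $W$ and $T$ act from the left. Let $O$ be a Haar-distributed orthogonal transformation of this space. Run the algorithm on $OWO^T$, $OTO^T$ and $O(be_1^T)$, which is again a problem (3). Regard the real and imaginary parts of the output as the queries of pass $Q+1$.

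Pull all vectors back by $O^T$. Let $U_t$ be the span of $be_1^T$ and of the pulled-back queries and answers of the first $t$ passes. Condition on these vectors, on $O|_{U_t}$, and on the random choices of the algorithm. By induction, $O$ maps $U_t^\perp$ onto $(OU_t)^\perp$ by a uniformly random isometry.

The next queries are determined by the conditioning. Their pulled-back components in $U_t^\perp$ therefore span a uniformly random subspace of a determined dimension at most $\nu$. This is the distribution of the projection of the span of that many standard Gaussian matrices. We can thus generate, from this subspace and independent randomness, $\nu$ standard Gaussian matrices, independent of each other and of the past, such that the pulled-back queries lie in $U_t$ plus their span. These matrices reveal nothing further about $O$, so the induction continues.

Let $u$ be the projection of $e_1\in\mathbb R^M$ onto the orthogonal complement of all rows of all these Gaussian matrices. There are $n\nu K$ rows, so

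$$\mathbb E\,(1-\|u\|^2)\le n\nu K/M .$$

The map $X\mapsto Xu$ commutes with $W$ and $T$, annihilates the Gaussian matrices, and sends $be_1^T$ to $\|u\|^2b$. By induction it sends $U_t$ into $\mathcal K_t$, and it sends the pulled-back output $\hat Z$ into $\mathcal K_Q$. Hence, for $u\ne0$,

$$\|\hat Z-ze_1^T\|_W\ge\frac{\big\|\hat Zu-\|u\|^2z\big\|_W}{\|u\|}\ge\|u\|\operatorname{dist}_W(z,\mathcal K_Q).$$

If this distance exceeded $\varepsilon\|z\|_W$, the success probability would tend to zero as $M\to\infty$. □

For a measure $\mu$, let $m(\mu)=(m_1,\dots,m_K)$, where $m_j=\int w^j\,d\mu(w)$. The *weight* of a monomial $m_{j_1}\cdots m_{j_k}$ is $j_1+\dots+j_k$. If $P$ is a polynomial in $m$ without constant term, then

$$F_s(m)=1-(s-\zeta)\frac{P((1+s)m)}{1+s} \tag{6}$$

is a polynomial in $s$ and $m$, and $F_\zeta\equiv1$.

**Lemma 3.** *For every finite nonempty $Z\subset\Sigma$ there is a polynomial $P$ without constant term, all of whose monomials have weight at most $K$, such that $|F_s(m(\mu))|\le\varepsilon$ for all $s\in\Omega$ and all probability measures $\mu$ on $Z$.*

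*Proof.* To the pair $(s,\mu)$ associate

$$W=\operatorname{diag}(w)_{w\in Z},\qquad b_w=\sqrt{w\mu_w},\qquad T=-W+(1+s)bb^T .$$

Then $b^TW^{-1}b=1$. The matrix $S$ has eigenvalue $s$ on $W^{-1}b$ and eigenvalue $-1$ on its $W$-orthogonal complement. So this is a problem (3), with solution $z=W^{-1}b/(s-\zeta)$. By the Cauchy–Schwarz inequality, the relative error of any $\hat z$ is at least $|1-(s-\zeta)b^T\hat z|$.

Let $\hat z=\mathcal P(W,T)b$, where $\mathcal P$ is a noncommutative polynomial of degree at most $Q$. Expand $T$ and use $b^TW^{j-1}b=m_j$. This gives $b^T\hat z=P((1+s)m)/(1+s)$, where $P$ has the stated form and depends only on $\mathcal P$. The relative error is therefore at least $|F_s(m(\mu))|$.

As $P$ varies, the functions $1-F_s(m(\mu))$ form a finite-dimensional space $\mathcal V$ on the compact set of pairs $(s,\mu)$. Suppose that the uniform distance from 1 to $\mathcal V$ is $\varepsilon'>\varepsilon$. The functional on $\mathcal V+\mathbb C1$ that vanishes on $\mathcal V$ and takes the value $\varepsilon'$ at 1 has norm one. Let $\pi$ be the absolute value of a measure representing it as in (F1). Then $\pi$ is a finitely supported probability measure, and

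$$\int|F_s(m(\mu))|^2\,d\pi\ge\varepsilon'^2\qquad\text{for every }P .$$

Take the direct sum of the problems in the support of $\pi$. Scale each right-hand side by a positive number so that the squared $W$-norm of its solution equals its $\pi$-mass. A vector of $\mathcal K_Q$ uses the same $\mathcal P$ in all summands, so its relative error is at least $\varepsilon'$. This contradicts Lemma 2. □

For the rest of this section, set

$$\ell=N(\delta),\qquad h=\lceil\ell/2\rceil,\qquad \gamma=\frac{4\log(1/\delta)}{\ell},\qquad L=e^{9\gamma K}.$$

The next lemma is the step that allows $\Sigma$ to be arbitrary. Its proof uses the conjugation of Combes and Thomas [7].

**Lemma 4.** *There are a finite set $Z\subset\Sigma$ and probability measures $\mu_\theta$ on $Z$, $\theta\in\mathbb R$, with the following properties.*

*(a) For every $j\ge1$, the moment $m_j(\theta)=\int w^jd\mu_\theta$ is a cosine polynomial of degree at most $j$.*

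*(b) $m_j(i\gamma)=0$ for $1\le j<h$.*

*Proof.* There is nothing to prove if $h=1$, so let $h\ge2$. Since $\eta_{\ell-1}>\delta$, (F1) gives a real measure $\sigma$ with finite support $Z\subset\Sigma$ such that

$$\int q\,d\sigma=q(0)\quad(\deg q<\ell),\qquad\|\sigma\|=1/\eta_{\ell-1}<1/\delta .$$

The first identity forces $|Z|\ge\ell$.

Consider all families of probability measures on $Z$ that satisfy (a). By the Vandermonde system, their masses are cosine polynomials of degree less than $|Z|$ with values in $[0,1]$. These families therefore form a compact convex set, and so do the real vectors $(m_j(i\gamma))_{1\le j<h}$.

Suppose that zero is not among these vectors. By strict separation there is a real polynomial $q(w)=\sum_{1\le j<h}q_jw^j$ such that

$$\sum_jq_jm_j(i\gamma)>0\qquad\text{for every family satisfying (a).} \tag{7}$$

Constant families show that $q>0$ on $Z$. Let $D=\operatorname{diag}(w)_{w\in Z}$, and define vectors $u,v,y$ by

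$$u_w=\sqrt{|\sigma_w|/q(w)},\qquad v=q(D)u,\qquad y_w=\sigma_w/u_w .$$

Then

$$v^Tq(D)^{-1}v=y^Tq(D)^{-1}y=\|\sigma\|,\qquad v^Tq(D)^{-1}y=1. \tag{8}$$

Orthonormalize $Du,D^2u,\dots,D^{|Z|}u$ to obtain a basis $\phi_1,\dots,\phi_{|Z|}$, in which $D$ is tridiagonal. We have $v\in\operatorname{span}(\phi_1,\dots,\phi_{h-1})$. Since $y^TD^ju=\int w^jd\sigma$, we also have $y\perp\phi_1,\dots,\phi_{\ell-1}$. Define a symmetric matrix $X$ by

$$X\phi_j=\min\{\max\{j,h-1\},\ell\}\,\phi_j .$$

Then $Xv=(h-1)v$ and $Xy=\ell y$.

For a real unit vector $\xi$, the spectral measure of $D$ at $e^{i\theta X}\xi$ has moments $\xi^Te^{-i\theta X}D^je^{i\theta X}\xi$. This family satisfies (a), because $D^j$ is symmetric with bandwidth at most $j$, and the diagonal entries of $X$ are integers with consecutive differences at most one.

By (7), the real matrix $G=e^{\gamma X}q(D)e^{-\gamma X}$ satisfies $\xi^TG\xi>0$ for all real $\xi\ne0$. The same then holds for $G^{-1}$. Taking $\xi=v-y$ and using (8), we get

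$$0<\xi^TG^{-1}\xi=2\|\sigma\|-2\cosh\big(\gamma(\ell-h+1)\big).$$

But $\ell-h+1\ge\ell/2$, so the hyperbolic cosine is at least $1/(2\delta^2)\ge1/\delta>\|\sigma\|$. This is a contradiction. □

Fix this family, and write $m(\theta)=(m_1(\theta),\dots,m_K(\theta))$ for complex $\theta$. Let $P$ and $F_s$ be given by Lemma 3 for its support $Z$.

**Lemma 5.** *For $s\in\Omega$ and complex $c$ with $|c|\le4$,*

$$\big|F_s\big((1-c)m(0)+c\,m(i\gamma)\big)\big|\le\varepsilon L .$$

*Proof.* Let $\langle\cdot\rangle$ denote the mean over the circle $|\theta|=9\gamma$. On this circle the function

$$\omega(\theta)=1+2\operatorname{Re}\frac{ic\gamma}{\theta-i\gamma}$$

is nonnegative. By Cauchy's formula, $\langle\varphi\,\omega\rangle=(1-c)\varphi(0)+c\,\varphi(i\gamma)$ for every entire function $\varphi$. In particular, $\langle\omega\rangle=1$. Put

$$\tilde m(t)=\big\langle m(\operatorname{Re}\theta+t\operatorname{Im}\theta)\,\omega(\theta)\big\rangle .$$

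For real $t$ this is the moment vector of a probability measure on $Z$, so $|F_s(\tilde m(t))|\le\varepsilon$. By Lemma 4(a), $\tilde m_j$ is entire of exponential type at most $9\gamma j$. The weight bound shows that $F_s(\tilde m(t))$ has type at most $9\gamma K$. Since $\tilde m(i)=(1-c)m(0)+c\,m(i\gamma)$, the claim follows from (F2). □

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound it suffices to prove $K\ge d\ell/756$, because $K\le2Q$.

Let $r=\lfloor K/h\rfloor$. Then $r\le2K/\ell$, and hence

$$\delta^{-18r}\le L. \tag{9}$$

If $4r\ge d$, then $K\ge d\ell/8$ and we are done. Assume that $4r<d$.

Put $\Omega_+=\Omega\cap[0,1]$ and $\Omega_-=\Omega\cap[-1,0]$. Changing the signs of $T,\Omega,\zeta,b$ leaves $Q,d,\delta$ and $r$ unchanged. Before choosing $P$, we may therefore arrange that

$$\tau_{2r}(\Omega_+)\ge\tau_{2r}(\Omega_-)\quad\text{if }r\ge1,\qquad\qquad|1-\zeta|=\Delta\quad\text{if }r=0. \tag{10}$$

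We shall bound each factor of $\delta^{-d}=\varepsilon^{-1}\cdot\kappa\cdot2^d/\tau$ by a power of $L$.

*Step 1: the factor $1/\varepsilon$.* Let $R_0(s)=F_s(m(i\gamma))$. A monomial of $P$ contains at most $r$ factors $m_j$ with $j\ge h$. By Lemma 4(b) and (6), $\deg R_0\le r$. Also $R_0(\zeta)=1$, and $\|R_0\|_\Omega\le\varepsilon L$ by Lemma 5. Since $\deg R_0^2<d$, the definition of $d$ gives $\varepsilon^2L^2>\varepsilon$. Thus

$$1/\varepsilon<L^2,\qquad\text{and in particular }L>2. \tag{11}$$

*Step 2: a residual polynomial of moderate size.* Let $R(s)=F_s(m(0))$. Then $R(\zeta)=1$ and $\|R\|_\Omega\le\varepsilon$. We claim that

$$|R(s)|\le L^3\qquad(s\in\mathbb C,\ |s|\le4). \tag{12}$$

Define

$$H(a,s)=P\big((1+a)m(0)+(s-a)m(i\gamma)\big),\qquad U(a,s)=1+s-(s-\zeta)H(a,s).$$

Then $U(s,s)=(1+s)R(s)$. As in Step 1, $H$ has degree at most $r$ in $s$. For $s\in\Omega_+$ and $|a|\le4$, the number $c=(s-a)/(1+s)$ has modulus at most 4. Lemma 5 with this $c$ gives

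$$|U(a,s)|\le2\varepsilon L\le L/2\qquad(s\in\Omega_+,\ |a|\le4). \tag{13}$$

Suppose first that $r\ge1$. Since $4r<d$, we have $\lfloor(d-1)/(4r)\rfloor\ge d/(8r)$. Lemma 1(a) then gives $\tau_{4r}(\Omega)\ge\tau^{8r/d}\ge\delta^{8r}$. Multiplying minimizers for $\Omega_+$ and $\Omega_-$ and using (10) gives $\tau_{4r}(\Omega)\le2^{2r}\tau_{2r}(\Omega_+)$.

The polynomial $U(a,\cdot)$ has degree at most $r+1\le2r$. By Lemma 1(b), (13) and (9), for $|a|,|s|\le4$,

$$|U(a,s)|\le\frac{12^{2r}}{\tau_{2r}(\Omega_+)}\cdot\frac L2\le576^r\delta^{-8r}\,\frac L2\le\delta^{-18r}\,\frac L2\le\frac{L^2}2 .$$

If $r=0$, then $H$ does not depend on $s$. Taking $s=1$ in (13) and using (10) gives $|H|\le(2+L/2)/\Delta$. For $|s|\le4$ we have $|s-\zeta|\le6\Delta$, so $|U(a,s)|\le17+3L\le6L^2$.

In both cases $|R|\le2L^2\le L^3$ on the circle $|s|=4$. The maximum principle proves (12).

*Step 3: the factor $\kappa$.* If $|\zeta|\ge2$, then $\kappa\le3$. Otherwise $\Delta\le3$, and we use the bound $|R'|\le L^3/2$ on $|s|\le2$, which follows from (12). For every $s\in\Omega$,

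$$3/4\le|R(\zeta)-R(s)|\le|s-\zeta|\,L^3/2 .$$

In either case,

$$\kappa\le2L^3\le L^4. \tag{14}$$

*Step 4: the factor $2^d/\tau$.* Consider the polynomial $p=(1-R^2)/(s-\zeta)$. The inequality $|s-\zeta|\ge\Delta/9$ holds on $|s|=4$ if $|\zeta|\le7/2$, and on $|s|=3$ otherwise. By (12) and the maximum principle, $|p|\le18L^6/\Delta$ on $|s|\le3$.

Let $\chi$ be a monic polynomial of degree $d-1$ with zeros in $[-1,1]$ and $\|\chi\|_\Omega=\tau$. Let $p_0$ be the remainder of $p$ on division by $\chi$. For $s\in\Omega$, Hermite's formula gives

$$|p(s)-p_0(s)|=\left|\frac{\chi(s)}{2\pi i}\oint_{|t|=3}\frac{p(t)\,dt}{\chi(t)(t-s)}\right|\le\frac{54L^6\tau}{2^d\Delta}.$$

The polynomial $1-(s-\zeta)p_0$ has degree less than $d$ and equals 1 at $\zeta$. Its norm on $\Omega$ therefore exceeds $\varepsilon$, so $\varepsilon<\varepsilon^2+54L^6\tau2^{-d}$. Together with (11), this yields

$$2^d/\tau\le72L^6/\varepsilon\le L^{15}. \tag{15}$$

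Multiplying (11), (14) and (15) gives $\delta^{-d}\le L^{21}=\delta^{-756K/\ell}$. Hence $K\ge d\ell/756$. □

## 4 Optimality of the inexact GSOR method

We return to (1) under the assumption used to analyze GSOR, namely that the spectral radius of $W^{-1}T$ is at most $\rho$. In this case blocks are unnecessary.

**Theorem 3.** *Let $\rho\ge1$ and $\beta=1/(12\rho)$. Suppose that $\operatorname{spec}(W)\subset\Sigma$ and $\operatorname{spec}(W^{-1}T)\subset[-\rho,\rho]$. Use either of the following inner solvers in (2):*

*(a) $B=(I-q(W))W^{-1}$, where $q$ is a fixed real polynomial of degree $N(1/2)$ with $q(0)=1$ and $\|q\|_\Sigma\le1/2$;*

*(b) $N(1/(60\rho))$ steps of CG from the zero vector.*

*Then $z_k=x_k+iy_k$ satisfies $\|z_k-z\|_W\le2e^{-k/(100\rho)}\|z_0-z\|_W$.*

*Proof.* (a) The matrix $B$ is symmetric positive definite. Put $\tilde W=B^{1/2}WB^{1/2}$ and $\tilde T=B^{1/2}TB^{1/2}$. The eigenvalues of $\tilde W$ lie in $[1/2,3/2]$, and $\beta\|\tilde W\|$ and $\beta\|\tilde T\|$ are at most $1/8$.

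Let $e=(u;v)$ be the error of $(x_k;y_k)$, with both parts multiplied by $B^{-1/2}$. The next error $e'=(u';v')$ is given by

$$u'=u+\beta(-\tilde Wu+\tilde Tv),\qquad v'=v+\beta(-\tilde Wv-\tilde Tu').$$

Thus $\|u'-u\|\le0.18\|e\|$ and $\|v'-v\|\le0.2\|e\|$, so $\|e'-e\|\le\|e\|/3$.

The form $\Phi(e)=\|e\|^2+\beta u^T\tilde Tv$ lies between $\frac{15}{16}\|e\|^2$ and $\frac{17}{16}\|e\|^2$. Expanding $\|e'\|^2-\|e\|^2=(e+e')^T(e'-e)$ gives

$$\Phi(e')-\Phi(e)=-\beta(e+e')^T\tilde We\le-\frac\beta2\|e\|^2\le-\frac{\Phi(e)}{26\rho}.$$

So the norm $\Phi^{1/2}$ contracts by the factor $1-1/(52\rho)$. Passing to the $W$-norm costs at most $(3\cdot17/15)^{1/2}<2$.

(b) Use the same variables and the same form with $B=W^{-1}$, for which the preceding estimates hold. Each CG solve has relative error at most $t=1/(60\rho)$ in these variables. The first solve perturbs $u'$ by at most $0.18t\|e\|$. This changes the exact second correction by at most $0.03t\|e\|$, and the second solve adds an error of at most $0.23t\|e\|$.

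The total perturbation is at most $t\|e\|/2$. Hence $\Phi^{1/2}$ contracts by the factor

$$1-\frac1{52\rho}+\frac t2\sqrt{\frac{17}{15}}\le1-\frac1{100\rho}.\qquad\square$$

**Corollary 1.** *For the class in Theorem 3 and $0<\varepsilon\le1/4$, the optimal number of passes and the optimal number of real matrix–vector products for (4) are both*

$$\asymp\rho\,N(1/2)\log(1/\varepsilon).$$

*IGSOR attains this bound with solver (a). With solver (b) it attains it within a factor $O(\log2\rho)$.*

*Proof.* A step with solver (a) uses $2N(1/2)+2$ products. For solver (b), note that $N(1/(60\rho))\le\lceil\log_2(60\rho)\rceil N(1/2)$.

For the lower bound, take $\Omega=[-1,1]$ and $\zeta=i/\rho$ in (3). The Bernstein–Walsh inequality gives

$$|R(i/\rho)|\le\|R\|_\Omega\exp\big(\deg R\cdot\operatorname{arsinh}(1/\rho)\big).$$

Hence $d\ge\rho\log(1/\varepsilon)$. Apply Theorem 1 and use $\delta<1/2$. □

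If $W$ and $T$ are positive semidefinite and $W+T$ is definite, multiplying (1) by $1-i$ gives this class with $\rho=1$ and with $W+T$ in place of $W$. This is the preconditioning used in [9, 13]. The preconditioned IGSOR method with $\beta=1/12$ and a fixed number $N(1/60)$ of inner CG steps is therefore optimal up to a constant, for every set $\Sigma$. No shifted or recycled variant that uses only products with $W$ and $T$ has a better worst-case order.

## 5 The role of capacity and some examples

Suppose that $\Omega$ has positive logarithmic capacity $\operatorname{cap}\Omega$, and let $g_\Omega$ be the Green function of its complement with pole at infinity.

**Corollary 2.** *Under the assumptions of Theorem 1, if $\operatorname{cap}\Omega>0$ and $\varepsilon$ is sufficiently small, depending on $\Omega$ and $\zeta$, then*

$$Q\asymp\frac{\log(1/\varepsilon)}{g_\Omega(\zeta)}\;N\!\left(\frac{\operatorname{cap}\Omega}{1+|\zeta|}\right).$$

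*Proof.* By classical potential theory [15, Section 5.5], $d/\log(1/\varepsilon)\to1/g_\Omega(\zeta)$ and $\tau^{1/d}\to\operatorname{cap}\Omega$ as $\varepsilon\to0$. Hence $\delta\to\frac12e^{-g_\Omega(\zeta)}\operatorname{cap}\Omega$.

Put $\delta_*=\operatorname{cap}\Omega/(1+|\zeta|)\le1/2$. Writing $g_\Omega$ as an equilibrium potential gives $e^{-g_\Omega(\zeta)}\ge\delta_*$. Comparison with $[-1,1]$ gives $e^{-g_\Omega(\zeta)}\le2/(1+|\zeta|)$. So the limit lies in $[\delta_*^3,\delta_*]$, and eventually $\delta_*^4\le\delta\le\delta_*^{1/2}$. It follows that $N(\delta)\asymp N(\delta_*)$. □

The examples below concern (1). We use the standard estimate $N(t)\asymp\sqrt{\kappa_W}\log(1/t)$, valid for $\Sigma=[1,\kappa_W]$, $\kappa_W\ge2$ and $t\le1/2$.

**Example 1 (finite termination is lost).** Let $\Sigma=\{1,10,\dots,10^{k-1}\}$, and let the eigenvalues of $S$ lie in $[-1,1]$. CG solves every system with $W$ exactly in $k$ steps. The Lagrange basis polynomial of the node $10^j$ has modulus at most $9^{-j}\prod_{a\ge1}(1-10^{-a})^{-1}$ at zero. These moduli sum to less than 2, so $N(1/2)=k$. By Corollary 1, $Q\asymp k\log(1/\varepsilon)$. No algorithm gains more than a constant factor over restarting CG at each outer step.

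**Example 2 (one outlier multiplies the cost).** Let $\Sigma=[1,\kappa_W]$, and let the eigenvalues of $S$ lie in $[-1,1]\cup\{\rho\}$ with $\rho\ge2$. With exact solves, the outlier does not affect the asymptotic convergence factor $\sqrt2-1$. After normalization, however, $\operatorname{cap}\Omega=1/(\rho+1)$ and $|\zeta|\le1$. For small $\varepsilon$, Corollary 2 gives

$$Q\asymp\sqrt{\kappa_W}\,\log\rho\,\log(1/\varepsilon).$$

Thus one outlying eigenvalue of unrestricted multiplicity multiplies the optimal cost by $\log\rho$.

**Example 3 (superlinear outer convergence).** Let $\Sigma=[1,\kappa_W]$, and let the eigenvalues of $S$ lie in $\{0\}\cup\{\rho/j:j\ge1\}$. For $Y=\{0\}\cup\{1/j:j\ge1\}$ we have

$$(j+1)^{-2j-1}\le\tau_j(Y)\le1/j!\,.$$

The upper bound comes from $\prod_{a\le j}(s-1/a)$. The lower bound comes from the divided difference at $1,1/2,\dots,1/(j+1)$, whose mutual distances are at least $(j+1)^{-2}$. Normalization multiplies $\tau_j$ by $2^j$. Theorem 1 gives

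$$Q\asymp\sqrt{\kappa_W}\,\big(d\log(2d)+\log(\kappa/\varepsilon)\big).$$

Performing the $d$ inner solves one after another to accuracy $\varepsilon$ would take order $\sqrt{\kappa_W}\,d\log(1/\varepsilon)$ passes.

## 6 Conclusion

For arbitrary compact spectral sets, the optimal number of passes for (3) is $d\,N(\delta)$ up to absolute constants. The multiplication of inner and outer iteration counts is therefore a property of the problem. When only a bound $\rho\ge1$ on the spectral radius of $W^{-1}T$ is known, IGSOR with a fixed polynomial inner solver attains the optimum with single vectors.

The results assume exact arithmetic. The lower bound allows arbitrary dimensions and multiplicities, so it does not exclude gains from recycling for a particular matrix. For general $\Omega$, the optimal number of single products lies between constant multiples of $dN(\delta)$ and $d^2N(\delta)$, and we have not determined it.
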